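# Sharp bounds on the number of unstable roots of 2×2 first-order linear hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many unstable roots a system of two coupled first-order linear hyperbolic equations can have, assuming constant velocities and boundary couplings with $|q\rho|<1$. We first bound the number of unstable roots of the associated integral difference equation by the squared $L^2$ norm of its kernel, with the best possible constant. We then show that in-domain couplings of $L^2$ norm at most $K$ produce $O(K^2\ln K/\ln\ln K)$ unstable roots as $K\to\infty$. Finally, for $q\neq0$, we prove that this order is attained by smooth real couplings that are uniformly bounded by $K$.

## 1 Introduction

First-order hyperbolic partial differential equations (PDEs) describe open channels, transmission lines and traffic flows [1]. A backstepping transformation [2] turns their stability analysis into that of an integral difference equation (IDE) [3, 4], which is governed by the roots of a characteristic function (see [5] for a recent treatment).

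The unstable roots of a given equation can be counted by the argument principle. This was done by Stépán and Hassard for retarded equations [6, 7], and by Taghavian for integral delay systems [8]. Balogoun, Auriol, Boussaada and Mazanti [9] adapted the Stépán–Hassard formula to $2\times2$ hyperbolic systems. They express the number $\Gamma$ of unstable roots as an alternating sum of signs, and use it to decide whether $\Gamma=0$.

Such a formula does not tell how large $\Gamma$ can be. Yet $\Gamma$ is the number of modes that a stabilizing controller has to move, and often only the size of the couplings is known. The closest a priori bounds that we know concern non-self-adjoint Schrödinger and Dirac operators [10, 11]. Those for Dirac operators only cover bounded regions away from the stability boundary.

In this paper, we give two sharp answers. For a scalar IDE with delay $\tau$, pointwise coefficient $\xi\in(-1,1)$ and square-integrable kernel $N$, we prove that
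$$\Gamma\le\frac{\tau\|N\|_{L^2}^2}{c(\xi)},\qquad c(\xi)=(1+\xi^2)\ln\frac{2}{1+\xi^2}+\xi^2\ln\xi^2,\tag{1}$$
where $c(0)=\ln2$, and that $c(\xi)$ is optimal. For the PDE with $|q\rho|<1$, $q\ne0$ and in-domain couplings bounded by $K$, we prove that the largest value of $\Gamma$ has the exact order $K^2\ln K/\ln\ln K$. In contrast, $\Gamma=O(K)$ for constant couplings, and $\Gamma=O(K^2)$ for a cascade.

Section 2 sets up the problem. Section 3 contains the main results: Theorem 1 treats the IDE, and Theorems 2 and 3 give the upper and lower bounds for the PDE. Section 4 compares them with other estimates, and Section 5 concludes.

**Notation.** Roots are counted with multiplicity. Matrix norms are operator norms, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The Laplace transform of $n$ is $\hat n$. For $x>0$, we set $\psi(x)=x-1-\ln x\ge0$. The *transfer matrix* of a pair $(f,g)$ on an interval is the value at the right endpoint of the solution of
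$$W'=\begin{pmatrix}0&f\\ g&0\end{pmatrix}W$$
that equals $\mathrm{Id}$ at the left endpoint. The letter $C$ denotes constants depending at most on $q$ and $\rho$.

## 2 Problem description

### 2.1 System under consideration

For $t>0$ and $x\in[0,1]$, consider
$$\begin{aligned}u_t+\lambda u_x&=\sigma^+(x)v,& u(t,0)&=qv(t,0),\\ v_t-\mu v_x&=\sigma^-(x)u,& v(t,1)&=\rho u(t,1),\end{aligned}\tag{2}$$
where $\lambda,\mu>0$ and $q,\rho\in\mathbb R$ are constants and $\sigma^\pm$ are real and continuous. We set $\tau=1/\lambda+1/\mu$ and $\xi=q\rho$. We assume throughout that $|\xi|<1$, so that the system without in-domain couplings is exponentially stable.

### 2.2 Objective and methodology

We want to bound the number of unstable roots in terms of the size of $\sigma^\pm$ alone. The kernel of the associated IDE can be exponentially large in $\sigma^\pm$, so (1) does not settle this question. We therefore use two expressions of the characteristic function, one through the kernel and one through a transfer matrix.

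### 2.3 Integral difference equation and characteristic function

As recalled in [9, Section 2.3], backstepping associates with (2) an IDE
$$z(t)=\xi z(t-\tau)+\int_0^\tau N(\nu)z(t-\nu)\,d\nu,\tag{3}$$
whose characteristic function is
$$\Delta(s)=1-\xi e^{-s\tau}-\int_0^\tau N(\nu)e^{-s\nu}d\nu .$$
A root is called *unstable* if $\operatorname{Re}s\ge0$, and $\Gamma$ is the number of unstable roots. Under the assumptions of [9, Theorem 2], this is the number computed there.

Let $a=\sigma^+/\lambda$ and $b=-\sigma^-/\mu$. Let $T(s)$ be the transfer matrix of $(ae^{sx},be^{-sx})$ on $[0,1]$, and set
$$D(s)=\begin{pmatrix}-\rho e^{-s}&1\end{pmatrix}T(s)\begin{pmatrix}q\\1\end{pmatrix},\qquad D_0(s)=1-\xi e^{-s}.\tag{4}$$
Suppose that $e^{st}(u(x),v(x))$ solves the two PDEs and $(u,v)(0)=(q,1)$. The substitution $(e^{sx/\lambda}u,e^{-sx/\mu}v)$ gives $v(1)-\rho u(1)=e^{s/\mu}D(\tau s)$. Backstepping maps $(u,v)$ to $(qe^{-sx/\lambda},e^{sx/\mu})$, and turns the same quantity into $e^{s/\mu}\Delta(s)$. Hence $\Delta(s)=D(\tau s)$. For $q=0$, which is left aside in [9], we take this identity as the definition of $\Delta$.

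By Grönwall's lemma, $D$ is bounded on $\operatorname{Re}s\ge0$ and $e^sD(s)$ is bounded on $\operatorname{Re}s\le0$. Moreover,
$$|D_0(s)|\ge1-|\xi|,\qquad|D(s)-D_0(s)|\le C\|T(s)-\mathrm{Id}\|\qquad(\operatorname{Re}s\ge0).\tag{5}$$

## 3 Main results

### 3.1 Optimal bound for the difference equation with distributed delay

In this subsection, $\tau>0$, $\xi\in(-1,1)$ and $N\in L^2(0,\tau)$ are arbitrary. We begin with a variant of Schur's eigenvalue inequality for Volterra operators.

**Lemma 1.** *Let $A$ be an integral operator on $L^2(0,1)$ whose kernel is square integrable and supported on one side of the diagonal. Let $(e_j)_{j\le m}$ and $(f_j)_{j\le m}$ be orthonormal families such that $(\mathrm{Id}+A)e_j\in\alpha_jf_j+\operatorname{span}(f_1,\dots,f_{j-1})$. Then $\sum_j\psi(|\alpha_j|^2)\le\|A\|_{HS}^2$.*

*Proof.* Since $\mathrm{Id}+A$ is invertible, the Gram matrix $G$ of the vectors $(\mathrm{Id}+A)e_j$ is positive definite. We have $\det G=\prod|\alpha_j|^2$ and $\operatorname{tr}G\ge\sum|\alpha_j|^2$. It thus suffices to prove that $\operatorname{tr}\psi(G)\le\|A\|_{HS}^2$.

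By continuity, we may assume that the kernel is constant on the squares of a grid and vanishes on the diagonal squares. Then $A$ is nilpotent. Let $X$ be the restriction of $\mathrm{Id}+A$ to a finite-dimensional space containing the $e_j$ and the step functions of the grid. Since $\det X=1$ and $\operatorname{tr}A=0$, we have $\operatorname{tr}\psi(X^*X)=\|A\|^2_{HS}$.

For every unit vector $e$, convexity gives $0\le\psi(\langle X^*Xe,e\rangle)\le\langle\psi(X^*X)e,e\rangle$. We conclude by summing over an orthonormal basis whose first $m$ vectors span the same space as the $e_j$ and diagonalize $G$. ∎

For $r>0$, define
$$\Phi(r)=(1+\xi^2)\ln\frac{1+r}{1+\xi^2}-\xi^2\ln\frac r{\xi^2},\qquad\psi_\xi(r)=\xi^2\psi(r/\xi^2).$$
When $\xi=0$, these are understood as $\ln(1+r)$ and $r$. Differentiation shows that
$$\Phi(r)=\min_{x>0}\big(\psi(x)+\psi_\xi(rx)\big)\ge0,\tag{6}$$
with minimum at $x=(1+\xi^2)/(1+r)$. The function $\Phi$ is strictly increasing for $r>\xi^2$, and $\Phi(1)=c(\xi)>0$.

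**Theorem 1.** *The roots $s_j$ of $\Delta$ in the whole complex plane satisfy*
$$\sum_j\Phi\big(e^{2\tau\operatorname{Re}s_j}\big)\le\tau\|N\|_{L^2}^2.\tag{7}$$
*In particular, (1) holds. For every $\xi\in(-1,1)$, the constant $c(\xi)$ cannot be increased, even if $N$ is real and smooth and only roots with positive real part are counted.*

*Proof.* Replacing $N$ by $\tau N(\tau\,\cdot)$, we assume that $\tau=1$.

*Proof of the inequality.* Take roots $s_1,\dots,s_m$. The corresponding solutions $t^ke^{s_jt}$ of (3) span an $m$-dimensional space, on which the shift $\mathcal Mz=z(\cdot+1)$ has the eigenvalues $e^{s_j}$. We regard this space as a subspace of $L^2(0,1)$. On it, (3) reads $(\mathrm{Id}-A)\mathcal M=\xi\,\mathrm{Id}+B$, where
$$Az(t)=\int_0^tN(t-t')z(t')\,dt',\qquad Bz(t)=\int_t^1N(1+t-t')z(t')\,dt'.$$
Note that $\|A\|_{HS}^2+\|B\|_{HS}^2=\|N\|_{L^2}^2$.

Let $(e_j)$ be an orthonormal basis in which $\mathcal M$ is upper triangular. Orthonormalizing the vectors $(\mathrm{Id}-A)e_j$ gives a family $(f_j)$ and coefficients $\alpha_j$ as in Lemma 1. In the same two bases, $\xi\,\mathrm{Id}+B$ is triangular with diagonal entries $e^{s_j}\alpha_j$. Lemma 1, applied to $-A$ and to $B/\xi$, yields
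$$\sum_j\psi(|\alpha_j|^2)\le\|A\|_{HS}^2,\qquad\sum_j\psi_\xi(|e^{s_j}\alpha_j|^2)\le\|B\|_{HS}^2.$$
For $\xi=0$, the second inequality is immediate. Adding the two and using (6), we obtain (7).

*Optimality.* For $y>0$, the function
$$O_y(s)=\exp\Big(\frac{\ln y}{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{s-i\omega}\Big)$$
is bounded on $\operatorname{Re}s>0$ and equals $1+s^{-1}\ln y+O(s^{-2})$ at infinity. On the imaginary axis, $|O_y(i\omega)|^2$ equals $y$ for $|\omega|<\pi$ and $1$ for $|\omega|>\pi$. By the Paley–Wiener theorem, $O_y=1+\hat n_y$ with $n_y\in L^2(0,\infty)$ real. The theorems of Plancherel and Cauchy give
$$\|n_y\|^2_{L^2}=\frac1{2\pi}\int_{\mathbb R}\big(|O_y|^2-1-2\operatorname{Re}(O_y-1)\big)(i\omega)\,d\omega=\psi(y).$$

Fix $r>1$ and $\varepsilon>0$, and let $x$ be the minimizer in (6). Put $n^-=n_x$ and $n^+=\xi n_{rx/\xi^2}$. If $\xi=0$, take instead $n^+=\eta n_{rx/\eta^2}$ with $\eta>0$ small. Then $\|n^-\|^2_{L^2}+\|n^+\|^2_{L^2}<\Phi(r)+\varepsilon$, and the functions
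$$\alpha(\omega)=1+\hat n^-(i\omega),\qquad\beta(\omega)=\xi+\hat n^+(-i\omega)$$
satisfy $|\beta|>|\alpha|>0$ on $(-\pi,\pi)$.

Now replace $n^\pm$ by real functions in $C_c^\infty(0,\infty)$ that are close in $L^2$. The norm bound persists. Since the transforms converge in measure, the inequalities $|\beta|>|\alpha|>0$ persist on a finite union $F$ of compact intervals of total length at least $2\pi(1-\varepsilon)$.

For large $L$, let $N(\nu)=-Ln^-(L\nu)+Ln^+(L-L\nu)$. Then $\|N\|_{L^2}^2\le L(\Phi(r)+\varepsilon)$ and
$$\Delta(s)=1+\hat n^-(s/L)-e^{-s}\big(\xi+\hat n^+(-s/L)\big).$$
For integers $k$ with $\omega_k=2\pi k/L\in F$ and for bounded $\zeta$, it follows that $\Delta(2\pi ik+\zeta)=\alpha(\omega_k)-\beta(\omega_k)e^{-\zeta}+o(1)$, uniformly as $L\to\infty$.

Let $\ell$ be a continuous logarithm of $\beta/\alpha$ on $F$. Rouché's theorem gives a root $2\pi ik+\ell(\omega_k)+o(1)$ for each such $k$. These roots are distinct and have positive real parts, and there are at least $(1-\varepsilon)L-O(1)$ of them. We conclude by letting $L\to\infty$, then $\varepsilon\to0$ and $r\to1$. ∎

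If $\sigma^+=0$, then (4) gives $\tau N(\tau x)=q\sigma^-(x)/\mu$. This settles the case of a cascade.

**Corollary 1.** *If $\sigma^+=0$, then $\Gamma\le q^2\|\sigma^-\|_{L^2}^2/(\mu^2c(q\rho))$, and the constant is optimal.*

**Remark 1.** The $L^1$ norm of the kernels constructed above does not depend on $L$. Hence $\Gamma$ cannot be bounded by a function of $\|N\|_{L^1}$.

### 3.2 Upper bound for the system (2)

We first estimate a transfer matrix by linear quantities. Let $f,g$ be complex $L^2$ functions on a compact interval $I$. For a subinterval $P$, set
$$\gamma_P=\sup_{[x,y]\subset P}\max\Big(\Big|\int_x^yf\Big|,\Big|\int_x^yg\Big|\Big),\qquad Y_P=\iint_{x,x'\in P,\ x'<x}g(x)f(x')\,dx'dx.$$
Let $\mathcal D_k(I)$ be the family of $2^k$ closed intervals obtained by bisecting $I$ $k$ times, and set
$$w_I=\sum_{k\ge0}\ \sum_{J\in\mathcal D_k(I)}\gamma_J^2 .$$
By the Cauchy–Schwarz inequality, the $k$-th inner sum is at most $2^{-k}|I|(\|f\|^2_{L^2}+\|g\|^2_{L^2})$.

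The next proof combines the sewing argument of rough path theory [12, 13] with a dyadic decomposition in the manner of Christ and Kiselev [14].

**Lemma 2.** *We have $|Y_I|\le2w_I$ and, with absolute constants,*
$$\|T_I-\mathrm{Id}\|\le C(\gamma_I+w_I)e^{Cw_I},\tag{8}$$
$$\|T_I-\operatorname{diag}(e^{-Y_I},e^{Y_I})\|\le C\gamma_I^{1/2}e^{Cw_I},\tag{9}$$
*where $T_I$ is the transfer matrix of $(f,g)$ on $I$.*

*Proof.* We may assume that $\gamma_I>0$. Put $\eta=\min(1,\gamma_I)^{1/2}$. Let $F_P=\int_Pf$ and $G_P=\int_Pg$, and define $X_P$ like $Y_P$ with $f$ and $g$ exchanged, so that $X_P+Y_P=F_PG_P$.

*A controlling measure.* Place a mass $\gamma_J^2$ at the midpoint of each dyadic interval $J$, and add a uniform measure of mass $w_I$ on $I$. Let $m_P$ be the mass of the interior of $P$, so that $m_I=2w_I$. Then
$$\gamma_P^2\le m_P,\qquad|X_P|\le m_P,\qquad|Y_P|\le m_P.\tag{10}$$
The first inequality holds because the smallest dyadic interval containing $P$ has its midpoint in the interior of $P$. For the others, split the triangle $\{x'<x\}$ into the squares $J^-\times J^+$, where $J^\pm$ are the halves of a dyadic interval $J$. Such a square contributes only if the midpoint of $J$ is interior to $P$, and it then contributes at most $\gamma_J^2$.

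*An almost multiplicative approximation.* Let
$$\Xi_P=\begin{pmatrix}e^{X_P}&F_P\\G_P&e^{Y_P}\end{pmatrix}.$$
If $P$ is split into a left part $P_1$ and a right part $P_2$, then
$$X_P=X_{P_1}+X_{P_2}+F_{P_2}G_{P_1},\qquad Y_P=Y_{P_1}+Y_{P_2}+G_{P_2}F_{P_1}.$$
By (10), the off-diagonal entries of $\Xi_{P_2}\Xi_{P_1}-\Xi_P$ are bounded by $2\gamma_Pm_Pe^{m_P}$, and the diagonal ones by $2\gamma_P^2m_Pe^{2m_P}$. Since $\gamma_P\le\min(\gamma_I,m_P^{1/2})$, we obtain
$$\|\Xi_{P_2}\Xi_{P_1}-\Xi_P\|\le C\eta\,m_P^{5/4}e^{Cm_P}.\tag{11}$$

*Intervals of small mass.* Let $d(\theta)=\sup\{\|T_P-\Xi_P\|:m_P\le\theta\}$. Cutting $P$ at a median gives $m_{P_1},m_{P_2}\le m_P/2$. Since $T_P=T_{P_2}T_{P_1}$, there is an absolute constant $C_0$ such that, for $\theta\le1$,
$$d(\theta)\le\big(2+C_0\sqrt\theta+d(\theta/2)\big)\,d(\theta/2)+C_0\eta\,\theta^{5/4}.$$
The Picard series gives $\|T_P-\Xi_P\|=O(|P|^{3/2})$, and $|P|\le|I|m_P/w_I$. Thus $d(\theta)=O(\theta^{3/2})$, with a constant depending on the data. In particular,
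$$d(\theta)\le10C_0\eta\,\theta^{5/4}\tag{12}$$
for all sufficiently small $\theta$.

Choose an absolute $\delta\le1$ with $C_0\sqrt\delta+10C_0\delta^{5/4}\le0.1$. Since $21\cdot2^{-5/4}+1<10$, the bound (12) passes from $\theta/2$ to $\theta$ whenever $\theta\le\delta$. It therefore holds for all $\theta\le\delta$.

*Conclusion.* Cut $I$ into $n\le1+2w_I/\delta$ consecutive intervals $P_j$ with $m_{P_j}\le\delta$, so that $\|T_{P_j}\|\le C$. With $Q_j=P_1\cup\dots\cup P_j$ and $\Xi_{Q_0}=\mathrm{Id}$,
$$T_I-\Xi_I=\sum_{j=1}^nT_{P_n}\cdots T_{P_{j+1}}\big(T_{P_j}\Xi_{Q_{j-1}}-\Xi_{Q_j}\big).$$
By (11) and (12), $\|T_I-\Xi_I\|\le C\eta\,w_I^{5/4}e^{Cw_I}$. Both (8) and (9) now follow from (10) and $|X_I+Y_I|\le\gamma_I^2$. ∎

We use the Carleson–Hunt theorem [15, 16] in the following form: for $f\in L^2(\mathbb R)$,
$$\int_{\mathbb R}\sup_{x<y}\Big|\int_x^yf(t)e^{i\omega t}dt\Big|^2d\omega\le C\|f\|_{L^2}^2 .$$

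Set $E=16+\|a\|_{L^2}^2+\|b\|_{L^2}^2$. Given an integer $h\ge1$, cut $[0,1]$ into $h$ intervals $I_j=[x_j,x_j+1/h]$. On $I_j$, take $f=ae^{s(x-x_j)}$ and $g=be^{-s(x-x_j)}$, and define
$$w_k(s)=\sum_j\sum_{J\in\mathcal D_k(I_j)}\gamma_J^2,\qquad w(s)=\sum_{k\ge0}w_k(s),\qquad Y(s)=\sum_jY_{I_j}.$$
If $|\kappa|\le2h$, the weights $e^{\pm\kappa(x-x_j)}$ are at most $e^2$ on $I_j$. Hence, uniformly in $h$, $k$ and $\kappa$,
$$\int_{\mathbb R}w_k(\kappa+i\omega)\,d\omega\le CE,\qquad w_k(\kappa+i\omega)\le C2^{-k}E.\tag{13}$$
Only about $\ln E$ scales will matter. A similar summation over scales appears in the square variation estimates of [17].

Let $\Pi_x(\omega)=x/(\pi(x^2+\omega^2))$ be the Poisson kernel. As $x\to\infty$, $\pi x\Pi_x$ increases to $1$. Every bounded nonnegative harmonic function $\chi$ on $\operatorname{Re}s>0$ therefore satisfies
$$\int_{\mathbb R}\chi(i\omega)\,d\omega=\lim_{x\to+\infty}\pi x\chi(x).\tag{14}$$

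**Lemma 3.** *The unstable roots $s_j$ of $D$ satisfy $\sum_j\operatorname{Re}s_j\le CE\ln E$. Moreover, $\big|\ln|D(i\omega)|\big|\le C+\Psi(\omega)$ almost everywhere, for some $\Psi\ge0$ with $\|\Psi\|_{L^1}\le CE\ln E$.*

*Proof.* Take $h=1$, and let $\varphi=D/D_0-1$ and $\vartheta(\omega)=\ln(1+|\varphi(i\omega)|^2)$. By (5) and (8), on the imaginary axis,
$$\vartheta\le Cw_0+C\min(w,w^2)\le C\sum_{k<n}w_k+C\Big(\sum_{k\ge n}w_k\Big)^2$$
for every $n\ge1$. By (13), the $L^2$ norm of $w_k$ on this axis is at most $C2^{-k/2}E$. Choosing $n=\lceil\log_2E\rceil$ gives $\Lambda:=\int\vartheta\le CE\ln E$.

Consider the outer function
$$\Theta(s)=\exp\Big(-\frac1{2\pi}\int_{\mathbb R}\frac{\vartheta(\omega)}{s-i\omega}\,d\omega\Big).$$
It satisfies $|\Theta|\le1$ and $|\Theta(i\omega)|^2=e^{-\vartheta(\omega)}$ almost everywhere. By (14),
$$\int|1-\Theta|^2d\omega\le2\int\operatorname{Re}(1-\Theta)\,d\omega=\Lambda.$$
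We also have $|\Theta\varphi|^2\le\vartheta$ on the axis. The bounded holomorphic function $H=\Theta D/D_0$ thus satisfies $\int|H-1|^2d\omega\le4\Lambda$. By Poisson's formula, $\pi x|H(x)-1|^2\le4\Lambda$ for $x>0$.

Integrate the identity $\psi(|H|^2)+2\ln|H|=|H-1|^2+2\operatorname{Re}(H-1)$ along the axis against $\pi x\Pi_x$. For large $x$, the Poisson–Jensen inequality gives
$$\begin{aligned}\int\pi x\Pi_x\,\psi(|H|^2)\,d\omega+2\pi x\sum_j\ln\Big|\frac{x+\bar s_j}{x-s_j}\Big|&\le4\Lambda+2\pi x\big(\operatorname{Re}(H(x)-1)-\ln|H(x)|\big)\\&\le C\Lambda.\end{aligned}$$
Letting $x\to\infty$, we obtain $\int\psi(|H|^2)\,d\omega+4\pi\sum_j\operatorname{Re}s_j\le C\Lambda$. Since $|\ln t|\le1+\psi(t)$, the function $\Psi=\vartheta+\psi(|H|^2)$ has the required properties. ∎

The next lemma is the source of the factor $\ln\ln E$.

**Lemma 4.** *Let $h\ge1$ be an integer. Let $s_1,\dots,s_m$ be roots of $D$ with $0\le\operatorname{Re}s_l\le h$, whose imaginary parts differ pairwise by at least $h$. Then*
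$$hm\le C\Big(\frac{E\ln E}h+e^{Ch}E\Big).$$

*Proof.* *Three necessary alternatives.* Let $0\le\operatorname{Re}s\le h$. The matrix $T(s)$ is the ordered product of the matrices $S_jT_{I_j}S_j^{-1}$, where $S_j=\operatorname{diag}(e^{sx_j},1)$ and $\|S_j\|\|S_j^{-1}\|\le e^h$. By (9),
$$\|T(s)-\operatorname{diag}(e^{-Y},e^{Y})\|\le e^{2w}\Big[\big(1+Ce^{h+Cw}w_0^{1/4}\big)^h-1\Big].$$
If $w\le h$ and $w_0\le e^{-Bh}$, the right-hand side tends to $0$ as $B\to\infty$, uniformly in $h$. By (5), there are therefore $B,\delta>0$, depending only on $q$ and $\rho$, such that each $s_l$ satisfies at least one of
$$\text{(i) }w(s_l)>h,\qquad\text{(ii) }w_0(s_l)>e^{-Bh},\qquad\text{(iii) }|Y(s_l)|>4\delta.$$

*Roots satisfying (i) or (ii).* Each $w_k$ is continuous and is a sum of suprema of squared moduli of entire functions, so it is subharmonic. The discs of radius $h/2$ centered at the $s_l$ are disjoint. The mean value inequality and (13) give
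$$\sum_lw_k(s_l)\le CE/h.$$
Hence at most $Ce^{Bh}E/h$ points satisfy (ii). By (13), there is $n\le C\ln E$ such that $\sum_{k\ge n}w_k\le1/2$ in the strip. Then (i) implies $\sum_{k<n}w_k(s_l)>h/2$, which holds for at most $CE\ln E/h^2$ points.

*Roots satisfying (iii).* We follow the classical proof of Kolmogorov's weak-type inequality. Let $a_j=ae^{-h(x-x_j)}\mathbf 1_{I_j}$ and $b_j=be^{h(x-x_j)}\mathbf 1_{I_j}$. By Plancherel's theorem,
$$\sum_j\int b_j(x+t)a_j(x)\,dx=\int\varrho(\omega)e^{i\omega t}d\omega,\qquad\|\varrho\|_{L^1}\le CE.$$
Multiplying by $e^{-(s+h)t}$ and integrating over $t>0$, we get
$$Y(s)=\int\frac{\varrho(\omega)}{s+h-i\omega}\,d\omega\qquad(\operatorname{Re}s>-h).$$
Split $\varrho$ into four nonnegative parts. Then $Y$ is a combination, with unimodular coefficients, of four functions $Z$ satisfying $\operatorname{Re}Z\ge0$ and $|Z(x)|\le CE/x$ for $x>0$.

For each of them, $\chi=\operatorname{Re}\frac Z{Z+\delta}$ is harmonic on $\operatorname{Re}s>-h$, takes values in $[0,1]$, and is at least $1/2$ where $|Z|\ge\delta$. By (14), $\int\chi(i\omega)\,d\omega\le CE$. If $|Z(s_l)|\ge\delta$, Harnack's inequality gives $\chi(i\omega)\ge1/C$ for $|\omega-\operatorname{Im}s_l|<h/2$. These intervals are disjoint, so at most $CE/h$ points satisfy (iii). ∎

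**Theorem 2.** *Assume that $|q\rho|<1$. There is a constant $C$, depending only on $q$ and $\rho$, such that the system (2) satisfies*
$$\Gamma\le C\,\frac{E\ln E}{\ln\ln E},\qquad E=16+\frac{\|\sigma^+\|_{L^2}^2}{\lambda^2}+\frac{\|\sigma^-\|_{L^2}^2}{\mu^2}.$$

*Proof.* Fix an integer $h\ge1$. By Lemma 3, at most $CE\ln E/h$ roots of $D$ have real part larger than $h$.

Let $\Gamma_h$ be the number of roots with $0\le\operatorname{Re}s\le h$, and let $\Omega\subset\mathbb R$ be the $h$-neighborhood of their imaginary parts. For a maximal family as in Lemma 4, we have $|\Omega|\le4hm$.

Poisson's inequality, applied to $D$ in the right half-plane and to $e^sD$ in the left half-plane, gives with Lemma 3
$$\ln|D(\kappa+i\omega)|\le C+|\kappa|+(\Pi_{|\kappa|}*\Psi)(\omega)\qquad(\kappa\ne0).$$
Let $n(\omega)$ be the number of roots within distance $2h$ of $i\omega$. By Jensen's formula, for almost every $\omega$,
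$$n(\omega)\ln2\le\frac1{2\pi}\int_0^{2\pi}\ln|D(i\omega+4he^{i\theta})|\,d\theta-\ln|D(i\omega)|.$$
We integrate over $\Omega$. Each of the $\Gamma_h$ roots is counted on an interval of length $2h$, so
$$2h\Gamma_h\ln2\le(C+4h)|\Omega|+2\|\Psi\|_{L^1}.$$
Lemmas 3 and 4 now give $\Gamma\le C_1(E\ln E/h+e^{C_1h}E)$, where $C_1$ depends only on $q$ and $\rho$. It remains to take $h=\lceil\ln\ln E/(2C_1)\rceil$. ∎

### 3.3 Couplings attaining the upper bound

We use couplings whose frequency varies linearly with $x$. Muscalu, Tao and Thiele [18] showed that such chirps produce logarithmic terms in the expansion of a transfer matrix. In their self-adjoint setting, these terms sum to a phase. Here we shift the two couplings by a quarter of a period, which turns the phase into an amplification.

Formula (4) also makes sense for complex $a$ and $b$, and we treat that case first.

**Lemma 5.** *Fix $k>0$. For small $\varepsilon>0$, define $L$ by $\pi\varepsilon L^\varepsilon=k^2$, and let*
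$$a(x)=-i\sqrt{\varepsilon L}\,e^{-iLx^2},\qquad b(x)=\sqrt{\varepsilon L}\,e^{iLx^2},\qquad p=\frac{is^2}{4L}.$$
*As $\varepsilon\to0$, uniformly on $\mathcal R=\{0\le\operatorname{Re}s\le20,\ L/2\le\operatorname{Im}s\le3L/2\}$,*
$$T(s)=\begin{pmatrix}1&0\\ke^{i\pi/4}e^{p}&1\end{pmatrix}+o(1).$$

*Proof.* *Reduction to a model equation.* Note that $L\to\infty$. The substitution $t=\sqrt L\,(x+is/(2L))$ gives $it^2+p=iLx^2-sx$. Hence $T(s)=\operatorname{diag}(1,e^p)\,U\operatorname{diag}(1,e^{-p})$, where $U$ is the propagator of
$$W'=\sqrt\varepsilon\,M(t)W,\qquad M(t)=\begin{pmatrix}0&-ie^{-it^2}\\e^{it^2}&0\end{pmatrix},$$
between the images of $x=0$ and $x=1$. The factors $e^{\pm p}$ are bounded on $\mathcal R$.

The real parts $t_-<0<t_+$ of the two endpoints satisfy $\sqrt L/4\le|t_\pm|\le3\sqrt L/4$, and their imaginary parts are $O(L^{-1/2})$. The matrix $M$ is entire, and it is uniformly bounded on the vertical segments joining the endpoints to $t_\pm$. Up to factors $\mathrm{Id}+o(1)$, we may thus propagate along $[t_-,t_+]$.

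*Asymptotic integration.* We use a transformation of Harris–Lutz type [19]. For $\pm t>0$, let $Q(t)=-\int_t^{\pm\infty}M$, and write $\langle t\rangle=\sqrt{1+t^2}$. Integration by parts gives
$$Q=O(\langle t\rangle^{-1}),\qquad MQ=\frac t{2\langle t\rangle^2}\operatorname{diag}(-1,1)+O(\langle t\rangle^{-2}).$$
Put $S(t)=\operatorname{diag}(\langle t\rangle^{-\varepsilon/2},\langle t\rangle^{\varepsilon/2})$ and $W=(\mathrm{Id}+\sqrt\varepsilon\,Q)SZ$. On each half-line,
$$(SZ)'=\varepsilon(\mathrm{Id}+\sqrt\varepsilon\,Q)^{-1}MQ\,SZ,\qquad\text{so}\qquad Z'=O(\varepsilon\langle t\rangle^{\varepsilon-2})Z.$$
The propagator of $Z$ on each half-line is therefore $\mathrm{Id}+O(\varepsilon)$. At $t=0$, the continuity of $W$ gives
$$Z(0^+)=\Big(\mathrm{Id}+\sqrt\varepsilon\int_{\mathbb R}M+O(\varepsilon)\Big)Z(0^-).$$
Consequently,
$$U=(\mathrm{Id}+o(1))\,S(t_+)\Big[\mathrm{Id}+\sqrt\varepsilon\int_{\mathbb R}M+O(\varepsilon)\Big]S(t_-)^{-1}\,(\mathrm{Id}+o(1)).$$
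We have $\langle t_\pm\rangle^{\varepsilon/2}=L^{\varepsilon/4}(1+O(\varepsilon))$ and $\int_{\mathbb R}e^{it^2}dt=\sqrt\pi e^{i\pi/4}$. In the product of the three middle factors, the diagonal entries thus tend to $1$ and the upper right entry tends to $0$. The lower left entry is asymptotic to $L^{\varepsilon/2}\sqrt{\pi\varepsilon}\,e^{i\pi/4}=ke^{i\pi/4}$. ∎

**Theorem 3.** *Assume that $|q\rho|<1$ and $q\ne0$. There is $c_1>0$ such that, for every sufficiently large $K$, some real smooth couplings with $\|\sigma^\pm\|_{L^\infty}\le K$ give at least $c_1K^2\ln K/\ln\ln K$ roots with positive real part.*

*Proof.* *Complex couplings.* Apply Lemma 5 with $k=e^4/|q|$. The solutions $p_j$ of $e^{-p_j}=-qke^{i\pi/4}$ have real part $-4$ and are spaced by $2\pi i$. For each $j$,
$$D(s)=1-e^{p-p_j}-\xi e^{-s}+o(1)\quad\text{on }\mathcal R.$$
Consider the disjoint discs $|p-p_j|\le1$ with $-L/2\le\operatorname{Im}p_j\le-L/4$. The map $s\mapsto p$ is conformal from the open first quadrant onto the open left half-plane. A point $s=\kappa+i\omega$ in the preimage of one of these discs satisfies
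$$6L\le\kappa\omega\le10L,\qquad L^2-4L\le\omega^2-\kappa^2\le2L^2+4L.$$
For large $L$, this implies $s\in\mathcal R$ and $\kappa\ge4$.

On the boundary of each disc, $|1-e^{p-p_j}|\ge3-e>1/4$, whereas $|\xi e^{-s}|\le e^{-4}$. By Rouché's theorem, for small $\varepsilon$, $D$ has at least $L/(8\pi)-1$ roots with positive real part.

*Real couplings.* Fix such an $\varepsilon$. For an integer $n$, let
$$\sigma^+(x)=-2\lambda\sqrt{\varepsilon L}\,\sin(Lx^2+2\pi nx),\qquad\sigma^-(x)=-2\mu\sqrt{\varepsilon L}\,\cos(Lx^2+2\pi nx),$$
and let $T_n$ and $D_n$ be the corresponding functions in (4). Then $T_n(s+2\pi in)$ is the transfer matrix of
$$\big((a+\bar ae^{4\pi inx})e^{sx},\ (b+\bar be^{-4\pi inx})e^{-sx}\big).$$
As $n\to\infty$, these coefficients remain bounded and converge weakly to $(ae^{sx},be^{-sx})$. By the Arzelà–Ascoli theorem, we can pass to the limit in the integral form of the differential equation.

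Thus $D_n(s+2\pi in)\to D(s)$, and the convergence is locally uniform by Vitali's theorem. By Hurwitz's theorem, $D_n$ has at least $L/(8\pi)-1$ roots with positive real part when $n$ is large.

*Choice of $\varepsilon$.* For large $K$, choose $\varepsilon$ such that $2\max(\lambda,\mu)\sqrt{\varepsilon L}=K$. As $K\to\infty$, we have $\varepsilon\to0$ and $2\ln K\sim\ln L\sim\varepsilon^{-1}\ln(1/\varepsilon)$. Hence $1/\varepsilon\sim2\ln K/\ln\ln K$. Since $L=K^2/(4\varepsilon\max(\lambda,\mu)^2)$, the result follows. ∎

Theorems 2 and 3 together give the announced order.

**Corollary 2.** *Fix $\lambda,\mu>0$, $q\neq0$ and $\rho$ with $|q\rho|<1$, and let $2\le r\le\infty$. For large $K$, the maximum of $\Gamma$ over continuous couplings with $\|\sigma^\pm\|_{L^r}\le K$ lies between two positive constant multiples of $K^2\ln K/\ln\ln K$.*

## 4 Comparison with other estimates

The hyperbolic systems tested in [9] have constant couplings, for which an elementary computation gives a much smaller count. Let $R=\sigma^+\sigma^-/(\lambda\mu)$, $\zeta=s/2$ and $\eta^2=\zeta^2-R$. Then
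$$e^{\zeta}D(s)=(1-\xi)\cosh\eta+\big((1+\xi)\zeta+qb-\rho a\big)\frac{\sinh\eta}\eta .$$
The roots are thus the solutions of $(1-\xi)\eta\coth\eta+(1+\xi)\zeta=\rho a-qb$, where
$$\eta\coth\eta=1+\sum_{n\ge1}\frac{2\eta^2}{\eta^2+\pi^2n^2}.$$
For $\operatorname{Re}\zeta\ge0$, the imaginary part of $(1-\xi)\eta\coth\eta+(1+\xi)\zeta$ has the sign of $\operatorname{Im}\zeta$, so all unstable roots are real. On $[0,\infty)$, this function has a positive derivative between its poles $\zeta^2=R-\pi^2n^2$. Hence $\Gamma\le1+\sqrt{\max(R,0)}/\pi$.

The three situations are summarized below, for $|q\rho|<1$ and $q\ne0$.

| Couplings with $L^2$ norm at most $K$ | Largest $\Gamma$ as $K\to\infty$ |
|---|---|
| Constant | $O(K)$ |
| Cascade ($\sigma^+=0$) | at most $q^2K^2/(\mu^2c(q\rho))$, with optimal constant |
| General | of exact order $K^2\ln K/\ln\ln K$ |

When $q=\rho=0$, the roots with positive real part correspond to eigenvalues of a massless Dirac operator on the line, whose potential $V$ consists of the couplings extended by zero. For $\|V\|_{L^1}\ge1$, Cuenin and Siegl [11, Corollary 2.6] bound the number of eigenvalues of modulus less than $r$, at distance more than $\delta$ from the essential spectrum, by
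$$C\delta^{-1}(1+r^2)\big(1+\|V\|_{L^2}^4\big)\|V\|_{L^1}^2 .$$
Their result allows full matrix potentials with unbounded support. For (2), it gives $O(K^6)$ in each fixed region of this kind. Theorem 2 gives $O(K^2\ln K/\ln\ln K)$ in the whole closed half-plane, and it allows boundary reflections.

## 5 Conclusion

We obtained the optimal constant in the $L^2$ bound on the number of unstable roots of a scalar IDE with $|\xi|<1$. For $2\times2$ hyperbolic systems with $|q\rho|<1$ and $q\neq0$, we found the exact order of this number in terms of the size of the in-domain couplings. The best constant in the latter estimate, and the extension to systems of more than two equations, are left open.

## References

1. G. Bastin, J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*, Birkhäuser, 2016.
2. J.-M. Coron, R. Vazquez, M. Krstic, G. Bastin, Local exponential $H^2$ stabilization of a 2×2 quasilinear hyperbolic system using backstepping, *SIAM J. Control Optim.* 51 (2013).
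3. J. Auriol, F. Di Meglio, An explicit mapping from linear first order hyperbolic PDEs to difference systems, *Systems Control Lett.* 123 (2019).
4. D. Bou Saba, F. Bribiesca-Argomedo, J. Auriol, M. Di Loreto, F. Di Meglio, Stability analysis for a class of linear 2×2 hyperbolic PDEs using a backstepping transform, *IEEE Trans. Automat. Control* 65 (2020).
5. A. Braun, J. Auriol, L. Brivadis, A spectral exponential stability criterion for integral difference equations and delay differential equations in various state spaces, arXiv:2512.13195.
6. G. Stépán, *Retarded Dynamical Systems: Stability and Characteristic Functions*, Longman, 1989.
7. B. D. Hassard, Counting roots of the characteristic equation for linear delay-differential systems, *J. Differential Equations* 136 (1997).
8. H. Taghavian, A systematic approach towards robust stability analysis of integral delay systems with general interval kernels, arXiv:2008.10036.
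9. I. Balogoun, J. Auriol, I. Boussaada, G. Mazanti, A novel necessary and sufficient condition for the stability of 2×2 first-order linear hyperbolic systems, arXiv:2412.13929.
10. R. L. Frank, A. Laptev, O. Safronov, On the number of eigenvalues of Schrödinger operators with complex potentials, *J. London Math. Soc.* 94 (2016).
11. J.-C. Cuenin, P. Siegl, Eigenvalues of one-dimensional non-self-adjoint Dirac operators and applications, arXiv:1705.04833.
12. T. Lyons, Differential equations driven by rough signals, *Rev. Mat. Iberoamericana* 14 (1998).
13. A. M. Davie, Differential equations driven by rough paths: an approach via discrete approximation, *Appl. Math. Res. Express* (2008).
14. M. Christ, A. Kiselev, Maximal functions associated to filtrations, *J. Funct. Anal.* 179 (2001).
15. L. Carleson, On convergence and growth of partial sums of Fourier series, *Acta Math.* 116 (1966).
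16. R. A. Hunt, On the convergence of Fourier series, in *Orthogonal Expansions and their Continuous Analogues*, Southern Illinois Univ. Press, 1968.
17. A. Lewko, M. Lewko, Estimates for the square variation of partial sums of Fourier series and their rearrangements, *J. Funct. Anal.* 262 (2012).
18. C. Muscalu, T. Tao, C. Thiele, A counterexample to a multilinear endpoint question of Christ and Kiselev, arXiv:math/0108156.
19. W. A. Harris, D. A. Lutz, On the asymptotic integration of linear differential systems, *J. Math. Anal. Appl.* 48 (1974).
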